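\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\Tr}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Exact Realization in Mean-Field Transformers\\ via a Variance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Imaizumi, Koyama, Isobe and Hayashi showed that auxiliary variables allow an
energy maximizer of a mean-field transformer to have a prescribed token law:
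any law on a rotation orbit for positional encodings, and any law on the sphere
for prefix tokens. We give one short, self-contained proof of their three
realization theorems at full strength. A variance identity determines all
maximizers, and the intermediate value theorem produces the target law. The
proof uses no disintegration, no independence lemma for $\sigma$-algebras and
no isomorphism theorem for measure spaces. It also gives uniqueness for prefix
tokens. Separately, we show that their conditional Dirac theorem for general
kernels is false as stated, and we prove it for positive semidefinite kernels
and for generic kernels.
\end{abstract}

\maketitle

\section{Introduction}

A transformer processes a sequence of tokens by applying self-attention many
times \cite{VSP17}. When the layers share their weights and the tokens are
normalized, this process can be modeled by particles on a sphere that climb an
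interaction energy \cite{GLPR25,BKK25}. In the basic model the maximizers of
the energy are the Dirac measures \cite[Proposition~3.4]{GLPR25}. This is the
variational form of \emph{mode collapse}.

Imaizumi, Koyama, Isobe and Hayashi \cite{IKIH26} attach to each token an
auxiliary variable with a fixed law, such as a position or a prompt. Their main
result is \emph{exact realization}: for suitable kernels, a maximizer has a
prescribed token marginal. They prove it separately for rotary positional
encoding (RoPE), for phase fields and for prefix tokens
\cite[Theorems~1, 2 and~4]{IKIH26}.

Their computation of the maximal energy is already short. The remaining steps
use more measure theory. Uniqueness passes through conditional laws, a lemma on
independent $\sigma$-algebras and an almost-everywhere cocycle relation.
Realization of an arbitrary law is deduced from the isomorphism theorem for
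standard probability spaces. This leads to our question: \textit{Is there a
single elementary argument that gives all three theorems, including uniqueness
and arbitrary target laws?}

\subsection{Contributions}

We answer the question affirmatively.
\begin{itemize}
\item \textbf{One proof of exact realization.}
Theorem~\ref{thm:main} and Corollary~\ref{cor:pos} contain every assertion of
\cite[Theorems~1, 2 and~4]{IKIH26}, with no added hypothesis. Their entire
proof is Appendix~\ref{app:main}, which is less than a page long.
\item \textbf{Uniqueness for every gauge.}
The computation that gives the maximal energy also identifies all maximizers.
For prefix tokens this goes beyond \cite{IKIH26}.
\item \textbf{A correction to the conditional Dirac principle.}
Theorem~3 of \cite{IKIH26} asserts that some maximizer is carried by a graph
for every continuous symmetric kernel. It cannot be proved at that strength,
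because it is false (Proposition~\ref{prop:counter}). We prove corrected
versions in Theorem~\ref{thm:dirac}.
\end{itemize}
The proof of exact realization does not depend on the third item. The one
remaining theorem of \cite{IKIH26} is an appendix result on metastability. We
do not reprove it, and Appendix~\ref{app:meta} shows that its trapping-time
bound fails as stated.

\subsection{Notation}
Throughout, $d\ge2$ and $\beta>0$. The unit sphere of $\R^d$ is $\Sph$, and the
orthogonal group is $O(d)$. The set of probability measures on $\Omega$ is
$\mP(\Omega)$, and $G_\#\eta$ is the image of $\eta$ under $G$. A standard
Borel space is a complete separable metric space with its Borel
$\sigma$-algebra, up to measurable isomorphism.

\section{Variational Framework with a Fixed Auxiliary Law}

\subsection{Preparation: Joint laws and energies}

We recall the setting of \cite{IKIH26}. Let $(\mZ,\eta)$ be a probability space
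of auxiliary values, and put $X:=\Sph\times\mZ$. The admissible class
$\mP_\eta$ consists of the laws on $X$ with second marginal $\eta$. The first
marginal is called the \emph{content law}.

\begin{definition}[Energy and graph laws]
The energy of a bounded measurable symmetric kernel $h:X\times X\to\R$ is
\[
  \mE_h[\mu]:=\frac12\iint h(p,p')\dd\mu(p)\dd\mu(p').
\]
The graph law of a measurable map $G:\mZ\to\Sph$ is
$\Gamma[G]:=(z\mapsto(G(z),z))_\#\eta\in\mP_\eta$.
\end{definition}

The content law of $\Gamma[G]$ is $G_\#\eta$. Maximizers are always taken over
$\mP_\eta$.

\subsection{Gauge kernels}

Prefix tokens \cite{LL21} are modeled in \cite{IKIH26} by the following
kernels.

\begin{definition}[Gauge kernel]
A gauge is a measurable map $\Psi:\mZ\to O(d)$. Its kernel and energy are
\[
  h_\Psi\bigl((x,z),(y,w)\bigr)
  :=\frac1\beta\exp\bigl(\beta\langle x,\Psi(z)\Psi(w)^\Tr y\rangle\bigr),
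  \qquad \mE_\Psi:=\mE_{h_\Psi}.
\]
\end{definition}

\section{Exact Realization via Orthogonal Gauges}

\subsection{Main realization theorem}

The next statement is \cite[Theorem~4]{IKIH26}, strengthened by the description
of all maximizers.

\begin{theorem}[Exact realization and uniqueness]\label{thm:main}
Let $(\mZ,\eta)$ be a probability space.
\begin{enumerate}
\item[(i)] \emph{Construction and uniqueness.} For every gauge $\Psi$, the
maximum of $\mE_\Psi$ is $e^\beta/(2\beta)$. The maximizers are exactly the
laws $\Gamma[\Psi(\cdot)u]$ with $u\in\Sph$.
\item[(ii)] \emph{Realization of maps.} For every $u\in\Sph$ and every
measurable $G:\mZ\to\Sph$, there is a gauge $\Psi_G$ with $\Psi_G(z)u=G(z)$ for
all $z$. Hence $\Gamma[G]$ maximizes $\mE_{\Psi_G}$.
\item[(iii)] \emph{Realization of laws.} Suppose that $\mZ$ is standard Borel
and $\eta$ is nonatomic. For every compact $K\subset\Sph$ and every
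$\nu\in\mP(K)$, there is a measurable $G:\mZ\to K$ with $G_\#\eta=\nu$. Hence
the maximizer in {\rm(ii)} has content law $\nu$.
\end{enumerate}
\end{theorem}

\subsection{Positional encoding as a special case}

Take $\mZ=(0,1]$ with Lebesgue measure. Fix a plane $E\subset\R^d$, and let
$R_\theta$ rotate $E$ by the angle $\theta$ and fix $E^\perp$. Write
$\mO_u:=\{R_\theta u:\theta\in\R\}$. A measurable phase field
$\psi:(0,1]\to\R$ defines the kernel
\[
  h^\psi\bigl((x,s),(y,t)\bigr)
  :=\frac1\beta\exp\bigl(\beta\langle x,R_{\psi(s)-\psi(t)}y\rangle\bigr).
\]
The RoPE kernel \cite{SLP21,IKIH26} of frequency $\omega\in\R$ is the case
$\psi(s)=-\omega s$. The following corollary therefore contains both Theorem~1
and Theorem~2 of \cite{IKIH26}.

\begin{corollary}[RoPE and phase fields]\label{cor:pos}
The maximum of $\mE_{h^\psi}$ is $e^\beta/(2\beta)$. The maximizers are exactly
the graph laws of the paths $x(s)=R_{\psi(s)}u$ with $u\in\Sph$, and these
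paths satisfy $x(t)=R_{\psi(t)-\psi(s)}x(s)$ for all $s,t$. Moreover, for every
$u\in\Sph$ and $\nu\in\mP(\mO_u)$, there is a measurable $\psi$ for which the
maximizer $\Gamma[R_{\psi(\cdot)}u]$ has content law $\nu$.
\end{corollary}

\subsection{Proof outline and comparison}

Draw $(x,z)$ from $\mu$, put $q:=\Psi(z)^\Tr x$, and let $q'$ be an independent
copy of $q$. The energy is maximal exactly when $q=q'$ almost surely. Since
$\Ex\|q-q'\|^2$ is twice the variance of $q$, this says that $q$ is constant,
which is part~(i).

The saving comes from never conditioning on $z$. The uniqueness proof in
\cite{IKIH26} disintegrates $\mu$, shows by an independence lemma that almost
every conditional law is Dirac, and then aligns these Dirac masses through a
cocycle relation and a reference position. One variance identity replaces these
steps, and it also replaces the three separate verifications of maximality.

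For part~(iii), we cut the sphere into dyadic cells and cut $\mZ$ into pieces
of the same masses. Only a map in one direction is required, so the
intermediate value theorem suffices where \cite{IKIH26} invokes an isomorphism
of measure spaces. The same construction handles orbits.

Two ingredients are kept from \cite{IKIH26}, and we claim no simplification of
them: the pointwise bound $h_\Psi\le e^\beta/\beta$, and the use of a
reflection in part~(ii).

\section{Conditional Dirac Measures for General Kernels}

In this section $\mZ$ is a compact metric space and $\eta$ is a Borel
probability measure. Let $\mH$ be the Banach space of continuous symmetric
kernels on $X\times X$, with the supremum norm. For $h\in\mH$ and
$\mu\in\mP_\eta$, define the potential and its maximizing set by
\[
  \Phi_\mu(p):=\int h(p,p')\dd\mu(p'),\qquad
  S_\mu:=\Bigl\{(x,z):\Phi_\mu(x,z)=\max_{y\in\Sph}\Phi_\mu(y,z)\Bigr\}.
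\]
For nonatomic $\eta$ and every $h\in\mH$, Theorem~3 of \cite{IKIH26} asserts
that some graph law $\mu$ is a maximizer and satisfies $\mu(S_\mu)=1$. This
fails even for a smooth kernel.

\begin{proposition}[No graph maximizer]\label{prop:counter}
Let $\mZ=[0,1]$ with Lebesgue measure, and let
$h((x,s),(y,t))=-e^{st}\langle x,y\rangle$. Then no graph law maximizes
$\mE_h$.
\end{proposition}

The gap is in step~(3) of the proof in \cite{IKIH26}. That step moves all
tokens to maximum points of $\Phi_\mu$ and concludes that the energy does not
decrease. But the potential changes when the tokens move. For a signed measure
$\sigma$ we have
\begin{equation}\label{eq:expand}
  \mE_h[\mu+t\sigma]-\mE_h[\mu]=t\int\Phi_\mu\dd\sigma+t^2\mE_h[\sigma],
\end{equation}
and the last term can be negative. We call $h$ \emph{positive semidefinite} if
$\mE_h[\sigma]\ge0$ for every finite signed measure $\sigma$.

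\begin{theorem}[Corrected conditional Dirac principle]\label{thm:dirac}
In the setting of this section, the following hold.
\begin{enumerate}
\item[(i)] \emph{All kernels.} For every $h\in\mH$ a maximizer exists, and
every maximizer $\mu$ satisfies $\mu(S_\mu)=1$.
\item[(ii)] \emph{Positive semidefinite kernels.} If $h\in\mH$ is positive
semidefinite, then some graph law is a maximizer.
\item[(iii)] \emph{Approximation.} If $\eta$ is nonatomic, then for every
$h\in\mH$ the supremum of $\mE_h$ over graph laws equals its maximum over
$\mP_\eta$.
\item[(iv)] \emph{Generic kernels.} If $\eta$ is nonatomic, then for all $h$ in
a dense $G_\delta$ subset of $\mH$, every maximizer is a graph law.
\end{enumerate}
\end{theorem}

Thus the full conclusion of \cite[Theorem~3]{IKIH26} holds for generic kernels.
It also holds for positive semidefinite kernels, even when $\eta$ has atoms.
The proofs are in Appendix~\ref{app:dirac}.

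\section{Examples}

\begin{example}[Multi-frequency RoPE]
Let $d=2r$, and let $\mZ=(0,1]$ with Lebesgue measure. Split $\R^d$ into $r$
orthogonal planes, and let $\Psi(s)$ rotate the $j$-th plane by $-\omega_js$,
with every $\omega_j\ne0$. A unit vector $u$ has a nonzero component in some
plane, so $s\mapsto\Psi(s)u$ is not almost everywhere constant. By
Theorem~\ref{thm:main}{\rm(i)}, no maximizer has a Dirac content law.
\end{example}

\begin{example}[Distance-bias and cosine kernels]
On $\mZ=[0,1]$, consider the kernels
$\beta^{-1}e^{-\lambda|s-t|}e^{\beta\langle x,y\rangle}$ with $\lambda>0$, and
$\cos(2\pi(t-s))\langle x,y\rangle$, from \cite[Section~5]{IKIH26}. Both are
products of positive semidefinite kernels. Hence
Theorem~\ref{thm:dirac}{\rm(ii)} supplies a graph maximizer for each.
\end{example}

\section{Conclusion and Future Directions}

Exact realization for RoPE, phase fields and prefix tokens follows from a
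variance identity, a reflection and repeated splitting of mass. For general
kernels, a nonatomic auxiliary law guarantees that graph laws approach the
maximal energy, but not that they attain it.

These results concern maximizers and do not establish convergence of the
attention dynamics. We also leave open an exact description of the indefinite
kernels that admit a graph maximizer.

\appendix

\section{Related Work}

\subsection{Energy maximizers of self-attention}
The closest work is \cite{IKIH26}, to which the model and the realization
theorems are due. The variable $q=\Psi(z)^\Tr x$ also appears there, in the
description of the experiments, although the proofs do not use it. In this
variable, Theorem~\ref{thm:main}(i) is the Dirac characterization of
\cite[Proposition~3.4]{GLPR25}, which we reprove with the textbook formula for
the variance in terms of two independent copies. Other interaction matrices are
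treated in \cite{BKK25}. Ye \cite{Ye26} studies RoPE dynamics with unrotated
values, for which the energy considered here need not be monotone.

\subsection{Maps with a prescribed law}
The existence of $G$ in Theorem~\ref{thm:main}(iii) is classical; see
\cite{Gat02} for a general version. Our direct proof combines the nested
partitions of Skorokhod's representation \cite{Sko56} with an easy case of
Sierpi\'nski's theorem on the values of a nonatomic measure \cite{Sie22}. The
matrix in part~(ii) is a Householder reflection \cite{Hou58}.

\subsection{Relaxation, selection and generic existence}
The elements of $\mP_\eta$ are Young measures. Density of graph laws and
nonattainment through oscillation are standard in that theory \cite{You69}, and
Proposition~\ref{prop:counter} is modeled on the Bolza--Young example. The
selection in Appendix~\ref{app:dirac} follows the successive approximations of
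\cite{KRN65}. The proof of Theorem~\ref{thm:dirac}(iv) follows the usual Baire
category method for generic existence \cite{IL05,Zas05}.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:pos}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i) Construction and uniqueness.}
Let $(x,z)$ and $(x',z')$ be independent with law $\mu\in\mP_\eta$. The unit
vectors $q:=\Psi(z)^\Tr x$ and $q':=\Psi(z')^\Tr x'$ satisfy
$\langle x,\Psi(z)\Psi(z')^\Tr x'\rangle=\langle q,q'\rangle
=1-\frac12\|q-q'\|^2$. Hence
\[
  \mE_\Psi[\mu]=\frac{e^\beta}{2\beta}\,\Ex\,e^{-\beta\|q-q'\|^2/2}
  \le\frac{e^\beta}{2\beta},
\]
with equality if and only if $q=q'$ almost surely. Since $q$ and $q'$ are
independent with the same law,
\[
  \Ex\|q-q'\|^2=2\,\Ex\|q-\Ex q\|^2 .
\]
So equality holds if and only if $q$ is almost surely a constant $u\in\Sph$.
This means that $x=\Psi(z)u$ almost surely, that is,
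$\mu=\Gamma[\Psi(\cdot)u]$.

\smallskip
\textbf{(ii) Realization of maps.}
Put $v:=u-G(z)$. Let $\Psi_G(z):=I-2vv^\Tr/\|v\|^2$ if $v\ne0$, and
$\Psi_G(z):=I$ otherwise. This matrix is orthogonal and measurable in $z$.
Since $\|v\|^2=2\langle v,u\rangle$, it sends $u$ to $u-v=G(z)$. Part~(i) shows
that $\Gamma[G]$ is a maximizer.

\smallskip
\textbf{(iii) Realization of laws.}
Let $B_1,B_2,\dots$ be a countable base of $\mZ$. The measurable function
$c:=\sum_{j\ge1}3^{-j}\mathbf 1_{B_j}$ is injective, so its level sets are
$\eta$-null. For each measurable $A$, the function
$t\mapsto\eta(A\cap\{c\le t\})$ therefore increases continuously from $0$ to
$\eta(A)$. By the intermediate value theorem, $A$ can be split into finitely
many measurable pieces of any prescribed masses with sum $\eta(A)$.

Let $\mC_0:=\{K\}$. For $k\ge1$, let $\mC_k$ be the finite partition of $K$
into its nonempty intersections with the half-open dyadic cubes of side
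$2^{-k}$. Choose a point $x_C$ in each cell $C$. Start with $A_{0,K}:=\mZ$, and
split each $A_{k,C}$ into pieces $A_{k+1,C'}$ of mass $\nu(C')$, one for each
cell $C'\in\mC_{k+1}$ inside $C$. Define $G_k:=x_C$ on $A_{k,C}$.

On $A_{k,C}$, every $G_\ell$ with $\ell\ge k$ takes its values in $C$. Hence
$\|G_\ell-G_k\|\le\sqrt d\,2^{-k}$ for $\ell\ge k\ge1$, and $G_k$ converges
uniformly to a measurable map $G:\mZ\to K$. For every continuous $f:K\to\R$,
uniform continuity gives
\[
  \int f(G)\dd\eta=\lim_{k\to\infty}\int f(G_k)\dd\eta
  =\lim_{k\to\infty}\sum_{C\in\mC_k}f(x_C)\,\nu(C)=\int f\dd\nu .
\]
Thus $G_\#\eta=\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pos}]
We have $h^\psi=h_\Psi$ for $\Psi(s):=R_{\psi(s)}$, so
Theorem~\ref{thm:main}(i) gives the maximum and the maximizers. The relation
between $x(s)$ and $x(t)$ follows from $R_aR_b=R_{a+b}$. Given $\nu$, take $G$
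from Theorem~\ref{thm:main}(iii) with $K=\mO_u$. Let $\psi(s)\in[0,2\pi)$ be
the oriented angle from the $E$-component of $u$ to that of $G(s)$, with
$\psi:=0$ if $u\in E^\perp$. Then $\psi$ is measurable and
$R_{\psi(s)}u=G(s)$.
\end{proof}

\section{Proofs for general kernels}\label{app:dirac}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Expanding $e^{st}$ in its uniformly convergent power series gives
\[
  \mE_h[\mu]=-\frac12\sum_{k\ge0}\frac1{k!}
  \Bigl\|\int s^kx\dd\mu(x,s)\Bigr\|^2\le0 .
\]
For any $u\in\Sph$, the law $\frac12(\delta_u+\delta_{-u})\otimes\eta$ has
energy $0$, so the maximum is $0$. If $\Gamma[G]$ had energy $0$, each
coordinate of $G$ would be orthogonal to all polynomials. Polynomials are dense
in $L^2[0,1]$, so $G=0$ almost everywhere. This contradicts $\|G\|=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dirac}}

\begin{proof}
\textbf{(i) All kernels.}
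Since $X$ is compact, $\mP_\eta$ is weakly compact and $\mE_h$ is weakly
continuous. So a maximizer exists. Let $\mu$ be any maximizer. The set $S_\mu$
is compact, and each fiber $S_z:=\{x:(x,z)\in S_\mu\}$ is nonempty.

We select a point of $S_z$ using the partitions $\mC_k$ of $K=\Sph$ from
Appendix~\ref{app:main}, each listed in a fixed order. Put $C_0(z):=\Sph$. Let
$C_{k+1}(z)$ be the first cell of $\mC_{k+1}$ inside $C_k(z)$ whose closure
meets $S_z$. Such a cell exists, because the closure of a cell is the union of
the closures of its subcells. Each set $\{z:\overline C\cap S_z\ne\emptyset\}$
is the projection of a compact set, so $C_k(z)$ is measurable in $z$. The
points $x_{C_k(z)}$ form a Cauchy sequence whose distance to $S_z$ tends to
$0$. Their limit $G(z)$ lies in $S_z$ and is measurable in $z$.

Put $\sigma:=\Gamma[G]-\mu$. Both laws have auxiliary marginal $\eta$, so
\[
  a:=\int\Phi_\mu\dd\sigma
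  =\int\Bigl(\max_y\Phi_\mu(y,z)-\Phi_\mu(x,z)\Bigr)\dd\mu(x,z)\ge0 .
\]
For $0<t\le1$ the law $\mu+t\sigma$ is admissible, so \eqref{eq:expand} gives
$a+t\mE_h[\sigma]\le0$. Letting $t\to0$ yields $a=0$, that is, $\mu(S_\mu)=1$.

\smallskip
\textbf{(ii) Positive semidefinite kernels.}
With $t=1$, \eqref{eq:expand} gives
$\mE_h[\Gamma[G]]-\mE_h[\mu]=\mE_h[\sigma]\ge0$. So $\Gamma[G]$ is a maximizer.

\smallskip
\textbf{(iii) Approximation.}
Let $\mu\in\mP_\eta$. Partition $\mZ$ into finitely many Borel sets $D$ of
diameter at most $\varepsilon$. On each $D$ with $\eta(D)>0$, use
Theorem~\ref{thm:main}(iii) to choose a map $G_\varepsilon$ that sends
$\eta(\,\cdot\cap D)/\eta(D)$ to $\mu(\,\cdot\times D)/\eta(D)$. Let
$G_\varepsilon$ be constant on the other pieces. Then $\Gamma[G_\varepsilon]$
and $\mu$ agree on every set $B\times D$ with $B\subset\Sph$ Borel. Continuous
functions on $X$ are uniformly continuous, so $\Gamma[G_\varepsilon]\to\mu$
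weakly as $\varepsilon\to0$. Hence the energies converge.

\smallskip
\textbf{(iv) Generic kernels.}
For $\mu\in\mP_\eta$, let
\[
  V(\mu):=\inf_{g\in C(\mZ;\R^d)}\int\|x-g(z)\|^2\dd\mu(x,z).
\]
Continuous maps are dense in $L^2(\eta;\R^d)$, which is a closed subspace of
$L^2(\mu;\R^d)$. So $V(\mu)=0$ if and only if $\mu$ is a graph law. As an
infimum of continuous functions, $V$ is upper semicontinuous, and therefore
$F_n:=\{V\ge1/n\}$ is compact. Write $M(h):=\max\mE_h$. The set of kernels with
no maximizer in $F_n$ is
\[
  U_n:=\Bigl\{h\in\mH:\sup_{F_n}\mE_h<M(h)\Bigr\}.
\]
It is open, because $|\mE_h-\mE_{h'}|\le\frac12\|h-h'\|_\infty$ on $\mP_\eta$.

To see that $U_n$ is dense, fix $h\in\mH$ and $\varepsilon>0$. By~(iii) there
is a graph law $\gamma$ with $\mE_h[\gamma]>M(h)-\varepsilon/(2n)$. Choose a
continuous $g$ such that $f(x,z):=\|x-g(z)\|^2$ satisfies
$\int f\dd\gamma<1/(2n)$. Projecting $g$ onto the unit ball does not increase
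$f$, so we may assume $f\le4$. The kernel
$h'(p,p'):=h(p,p')-\varepsilon f(p)-\varepsilon f(p')$ is within $8\varepsilon$
of $h$. For every $\mu\in F_n$,
\[
  \mE_{h'}[\mu]=\mE_h[\mu]-\varepsilon\int f\dd\mu
  \le M(h)-\frac{\varepsilon}{n}<\mE_{h'}[\gamma],
\]
so $h'\in U_n$. By Baire's theorem, $\bigcap_nU_n$ is a dense $G_\delta$ set.
For kernels in this set, every maximizer has $V=0$.
\end{proof}

\section{Note on the metastability statement}\label{app:meta}

Theorem~5 of \cite{IKIH26} concerns the flow
\[
  \dot x_i=(I-x_ix_i^\Tr)\,\frac1n\sum_{j=1}^n
  b_{ij}e^{\beta\langle x_i,x_j\rangle}x_j,\qquad b_{ij}\ge0,
\]
started from clusters whose centers are at angles at least $2\sigma_0$. After
an initial time $T_f=O(1/\beta)$, its part~(2) asserts that these angles stay
at least $\sigma_0$ until a time $T_m\ge c\,e^{\beta(1-\cos\sigma_0)}$.

Take two clusters of one particle each, with $b_{ij}=1$, $\sigma_0=\pi/6$ and
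initial angle $\pi/3$. The angle satisfies
$\dot\theta=-e^{\beta\cos\theta}\sin\theta$. It is strictly decreasing, and
$\dot\theta\le-\frac12e^{\beta/2}$ while $\theta\in[\pi/6,\pi/3]$. Hence
$T_m\le\max\{T_f,\frac\pi3e^{-\beta/2}\}$, which tends to $0$ as
$\beta\to\infty$. The asserted bound therefore fails for every $c>0$
independent of $\beta$. For metastability in the self-attention model without
auxiliary variables, see \cite{GKPR24}.

\end{document}
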